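\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,bm,paralist,geometry}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bP}{\bm{\Pi}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tp}{^{\mathrm{T}}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\Large\bf Sharp power bounds in balanced factorial survival designs with many cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tests for contrasts of cumulative hazards, the null hypotheses of the CASANOVA, in designs with $k$ cells and $r$ subjects per cell. The cell size tends to infinity and $k$ may grow at any rate. For a main or interaction effect with $d$ degrees of freedom, we determine the local power envelope of all tests that keep their asymptotic level uniformly over the null hypothesis. The alternatives perturb a distribution shared by all cells, with bounded cell scores and a Lipschitz shape. Only the earliest fraction $(d/k)^{1/r}$ of the observations contributes to the envelope, even without censoring. The upper bound extends to every contrast matrix, and for factorial effects a rank test attains it. The CASANOVA loses information much sooner. For fixed $d$, uncensored data and proportional hazards, its version with all polynomial weights of degree below $m$ has effective sample size $4mr^2$ once $k/r\to\infty$, however many cells there are. For the same alternatives and fixed $d$, we also obtain the optimal detection rate when the cell size is bounded.
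\end{abstract}

\section{Introduction}

A trial that compares two treatments in fifty centres is a factorial design with one hundred cells. Even with a thousand patients, a typical cell contains only ten of them. Some cells will then have nobody left at risk while a large part of the cohort is still under observation. In the classical analysis of variance, a main effect can be tested with the precision of the total sample size, however finely the sample is divided. It is natural to ask whether this remains true for effects defined through hazards.

Nonparametric methods for factorial survival designs go back at least to \citet{AB}. The CASANOVA of \citet{DJP} expresses main and interaction effects as contrasts of cumulative hazards, as in the additive model of \citet{Aalen}. Building on \citet{BJMP} and \citet{DF}, it joins several weighted Nelson--Aalen integrals in one Wald-type statistic. Each weight contains the product of the sizes of all risk sets. The statistic therefore ignores everything that happens after the first cell has become empty. This is harmless in the fixed designs with overlapping follow-up to which its theory naturally applies. With many cells, one would like to know how much the product costs and how much of that cost any test has to pay.

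The optimality results known to us do not answer this. For additive models of fixed dimension, efficient weighting and information bounds are due to \citet{HM} and \citet{GW}; see \citet{HS} for a partly parametric version. \citet{DFR} derived a log-rank statistic for fixed factorial designs from least squares and extended it to kernel tests. High-dimensional additive models have been treated under sparsity and with time-constant coefficients \citep{LL,HBX}. Many-cell asymptotics, familiar since \citet{NS}, are available for the analysis of means \citep{AA}.

We consider $k$ cells of size $r$, so that $n=kr$, and an effect with $d$ degrees of freedom. Power is evaluated near a survival and censoring distribution common to all cells, while the level is required on the whole null hypothesis. Under the conditions specified below we show that
\begin{enumerate}[(a)]
\item for $r\to\infty$, no test has more local power than the information in the earliest fraction $(d/k)^{1/r}$ of the observations permits;
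\item for $r\to\infty$ and Lipschitz shapes of the alternative, a rank test attains this bound for every main and interaction effect, whatever the numbers of factors and levels;
\item for $r\to\infty$, fixed $d$, no censoring and proportional hazards, the CASANOVA with the polynomial weights of degree below $m$ retains the full information only if $k=o(r)$, whereas the test in (b) does so as long as $\log k=o(r)$;
\item for fixed $r$ and $d$, no censoring and proportional hazards, the detection boundary has order $n^{-(r-1)/(2r)}$ instead of $n^{-1/2}$.
\end{enumerate}

The fraction in (a) marks the time at which $d$ cells are expected to be empty. The hazard of an empty cell is invisible and can offset an effect seen in the other cells. Once many cells have become empty by chance, a few cells with such hazards can be hidden among them. Hiding a rare but influential component is the idea of \citet{BS}, and we control the resulting mixtures by the truncated second moment method; see \citet{IS}. The statistic in (b) is of the least-squares type of \citet{Aalen} and \citet{DFR}. Our contribution there is its analysis when the design grows and its cells become empty.

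Section~\ref{sec:setup} fixes the model. Section~\ref{sec:asy} treats the CASANOVA, the general bound and its attainment. Small cells are the subject of Section~\ref{sec:small}, and Section~\ref{sec:ill} evaluates the limits for some designs. All proofs are in the appendix.

\section{The set-up}\label{sec:setup}

Let $T_{ji}\sim F_j$ and $C_{ji}\sim G_j$ $(j=1,\ldots,k;\ i=1,\ldots,r)$ be independent survival and censoring times with continuous distribution functions. The cumulative hazards $A_j=-\log(1-F_j)$ are finite on $[0,\infty)$. Mass at infinity is allowed provided that $X_{ji}=\min(T_{ji},C_{ji})$ is finite. We observe $X_{ji}$ and $\delta_{ji}=I\{T_{ji}\le C_{ji}\}$. As usual, $N_j(t)$ counts the events in cell $j$ up to time $t$, $Y_j(t)$ is the number at risk, and $M_j=N_j-\int Y_j\dd A_j$. We write $Y=\sum_jY_j$, $\bar Y=Y/k$, and $\widehat F$ for the pooled Kaplan--Meier estimator.

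Let $\bT$ be an orthogonal projection on $\R^k$ of rank $d\ge1$ with $\bT\bm 1=\bm 0$. The null hypothesis is
\[
\mathcal H_0:\ \bT\bm A=\bm 0,\qquad \bm A=(A_1,\ldots,A_k)\tp ,
\]
with unrestricted $G_j$. We call $\bT$ a \emph{factorial effect} if $\bT=\bT_1\otimes\cdots\otimes\bT_q$, where $\bT_i$ is either the centring matrix $\bI-\bm 1\bm 1\tp/b_i$ or the averaging matrix $\bm 1\bm 1\tp/b_i$ of a factor with $b_i\ge2$ levels, and at least one centring matrix occurs. This covers main effects and interactions of all orders.

The quantities $k$, $r$ and $\bT$ may change with $n=kr$, and limits refer to $n\to\infty$. Tests $\varphi_n$ have \emph{uniform asymptotic level} $\alpha\in(0,1)$ if
\[
\limsup_{n\to\infty}\ \sup_{\mathcal H_0}E(\varphi_n)\le\alpha .
\]

Under the \emph{reference distribution} $P_0$, every subject has hazard rate $a(t)\in[0,1]$ and censoring hazard rate $1-a(t)$. Thus $X_{ji}$ is standard exponential, which amounts to a choice of time scale whenever its distribution function is strictly increasing. The case $a\equiv1$ means no censoring. Let $F$ be the distribution function with hazard rate $a$, and let $\nu(\mathrm dt)=a(t)e^{-t}\dd t$, which we assume to be nonzero.

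The alternative $P_n$ has the same censoring and the hazard rates
\begin{equation}\label{eq:alt}
a(t)\{1+\eta\,v_j\gamma(t)\}\qquad(j=1,\ldots,k).
\end{equation}
Here $\gamma$ is a fixed measurable function with $|\gamma|\le1$, the scores satisfy $\bT\bv=\bv$ and $\sum_jv_j^2=k$, and $\eta=\eta_n\ge0$ fulfils $\eta\max_j|v_j|\le1/2$. The information accumulated up to time $t$ is $J(t)=\int_0^t\gamma^2\dd\nu$.

The design enters our results through its largest leverage. Put
\[
\ell=\max_j\bT_{jj},\qquad x_n=\ell^{1/r},\qquad \tau_n=-\log(1-x_n).
\]
Under $P_0$, a subject has left by time $\tau_n$ with probability $x_n$, and a cell is empty with probability $\ell$. For a factorial effect all diagonal entries of $\bT$ agree, so $\ell=d/k$.

\begin{assumption}\label{ass}
We have $r\to\infty$ and $x_n\to x_*\in[0,1]$. Moreover, $\eta=hn^{-1/2}$ and $\max_j|v_j|\le B$ for constants $h,B>0$.
\end{assumption}

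We write $\tau=-\log(1-x_*)\in[0,\infty]$. Since $v_j^2\le k\ell$, the bound on the scores is automatic for factorial effects with bounded $d$.

\section{Asymptotic results}\label{sec:asy}

\subsection{The Wald-type test with many cells}

For a sum $\bZ$ of vector-valued jumps, let $[\bZ]$ be the sum of their outer products. Let $\bm e_j$ be the $j$th unit vector and let $^+$ denote the Moore--Penrose inverse. Given linearly independent polynomials $\bw=(w_1,\ldots,w_m)\tp$, the CASANOVA statistic is $S_n=\bZ_n\tp[\bZ_n]^+\bZ_n$, where
\[
\bZ_n=\sum_{j=1}^k\int_0^\infty \bw\{\widehat F(t-)\}\otimes\bT\bm e_j\;W(t)\frac{\bar Y(t)}{Y_j(t)}\dd N_j(t),\qquad W=\prod_{j=1}^k\frac{Y_j}{\bar Y},
\]
with $0/0=0$. Indeed, the factor $Y_1\cdots Y_k/(nY^{k-1})$ of \citet{DJP} is a constant multiple of $W\bar Y$. For fixed $k$, $W$ tends to one under $P_0$. For growing $k$, the random differences between the risk sets add up and $W$ damps the later events.

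\begin{theorem}\label{th:cas}
Let $\bT$ be a factorial effect with fixed $d$. Suppose that $r\to\infty$ and $k/(2r)\to\lambda\in[0,\infty]$.
\begin{enumerate}[(a)]
\item Let $\lambda<\infty$ and $\eta=hn^{-1/2}$ with $h\ge0$. Under $P_n$, $S_n$ converges in distribution to a noncentral $\chi^2_{md}(h^2\Delta)$. Here $\Delta$ is the squared norm of the projection of $\gamma$ in $L^2(\nu)$ onto the span of
\[
w_i\{F(t)\}\exp\{-\lambda(e^t-1)\}\qquad(i=1,\ldots,m).
\]
\item Let $\lambda=\infty$ and $a\equiv\gamma\equiv1$, and let the weights span the polynomials of degree below $m$. If $r\eta\to h\in[0,\infty)$, then $S_n$ converges in distribution to $\chi^2_{md}(4mh^2)$ under $P_n$.
\end{enumerate}
\end{theorem}

Without censoring, the permutation distribution of the rank statistic $S_n$ is its distribution under $P_0$. In that case the permutation test and the asymptotic test have the same limiting power.

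In (b), the noncentrality is asymptotically $4mr^2\eta^2$, whereas a fixed design gives $n\eta^2$. The weights $1$ and $1-2x$ used by \citet{DJP} thus yield the effective sample size $8r^2$, and additional cells do not increase it. Against $n^{-1/2}$-alternatives the power tends to $\alpha$.

\subsection{A bound for all tests}

Our main result identifies the loss that no choice of statistic can avoid. It needs no factorial structure. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{th:bound}
Under Assumption~\ref{ass}, all tests $\varphi_n$ of uniform asymptotic level $\alpha$ satisfy
\begin{equation}\label{eq:env}
\limsup_{n\to\infty}E_{P_n}(\varphi_n)\le\Phi\{hJ(\tau)^{1/2}-z_\alpha\}.
\end{equation}
If $a\equiv1$, it suffices that the level holds for the uncensored members of $\mathcal H_0$.
\end{theorem}

The Neyman--Pearson test of $P_0$ against $P_n$ has the limiting power \eqref{eq:env} with $J(\infty)$ in place of $J(\tau)$. So all information after $\tau$ is lost. This happens although, at any fixed time, every cell is expected to contain an unbounded number of subjects and the proportion of empty cells tends to zero. In particular, a delayed local effect that starts after $\tau$ cannot be detected with limiting power above $\alpha$.

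\subsection{A test attaining the bound}

Let $\bV$ be a $k\times f$ matrix with $\bT\bV=\bV$ and $\bV\tp\bV=k\bI_f$, where $f$ is fixed and the entries are uniformly bounded. Its columns are the directions of interest, and we write its rows as vectors $\bV_j\in\R^f$. If $d$ is fixed, the choice $f=d$ covers the entire factorial effect.

At time $t$, subtract from each column $\bv$ of $\bV$ a vector $\bm\rho$ that minimizes
\begin{equation}\label{eq:ls}
\sum_{j=1}^kY_j(t)(v_j-\rho_j)^2\quad\text{subject to}\quad\bT\bm\rho=\bm 0 .
\end{equation}
Let $\bK_j(t)\in\R^f$ collect the residuals of cell $j$. They are unique if $Y_j(t)>0$, and we set them to zero otherwise. The number
\[
\Omega_n=n^{-1}E_{P_0}\int_0^\infty\sum_{j=1}^kY_j(t)\,\bigl\|\bK_j(t)-\bV_jI\{t\le\tau_n\}\bigr\|^2\dd t
\]
depends only on $\bT$, $\bV$ and $r$. Put $\varepsilon_n=\Omega_n^{1/5}+n^{-1/5}$ and $\bK_j^\circ=\bK_jI\{\max_i\|\bK_i\|\le\varepsilon_nn^{1/2}\}$. For a Lipschitz function $\bw:[0,1]\to\R^m$, define
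\begin{align*}
\bU_n&=n^{-1/2}\sum_{j=1}^k\int_0^\infty\bw\{\widehat F(t-)\}\otimes\bK_j^\circ(t)\dd N_j(t),\qquad R_n=\bU_n\tp[\bU_n]^+\bU_n,\\
\widetilde{\bS}_n&=n^{-1}\sum_{i\le nx_n}\delta_{(i)}\,(\bw\bw\tp)\{\widehat F(X_{(i)}-)\}\otimes\bI_f ,
\end{align*}
where $X_{(i)}$ are the pooled order statistics and $\delta_{(i)}$ their censoring indicators.

To secure the level under arbitrary null distributions, we reject only on the event
\[
\mathcal C_n=\bigl\{\|[\bU_n]-\widetilde{\bS}_n\|\le\varepsilon_n,\ \lambda_{\min}(\widetilde{\bS}_n)\ge\varepsilon_n^{1/2}\bigr\}.
\]
Matrix norms are spectral norms. The resulting test is $\psi_n=I(\mathcal C_n)I\{R_n>\chi^2_{mf,\alpha}\}$, with $\chi^2_{mf,\alpha}$ the upper $\alpha$-quantile. For $m=f=1$ we also consider $\psi_n^+=I(\mathcal C_n)I\{U_n>z_\alpha[U_n]^{1/2}\}$. Both are rank tests, and neither requires knowledge of $a$.

\begin{theorem}\label{th:att}
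Let $\bT$ be a factorial effect and let Assumption~\ref{ass} hold with $\bv$ in the column space of $\bV$. Suppose that $\bS=\int_0^\tau(\bw\bw\tp)(F)\dd\nu$ is nonsingular.
\begin{enumerate}[(a)]
\item The tests $\psi_n$ and $\psi_n^+$ have uniform asymptotic level $\alpha$.
\item We have $P_n(\mathcal C_n)\to1$, and $R_n$ converges in distribution to $\chi^2_{mf}(h^2\Delta)$ under $P_n$. Here $\Delta$ is the squared norm of the projection of $\gamma$ in $L^2(\nu)$ onto the span of the functions $w_i\{F(t)\}I\{t\le\tau\}$.
\item If $m=f=1$, $\bV=\bv$ and $\gamma=w(F)$, the power of $\psi_n^+$ converges to the right-hand side of \eqref{eq:env}.
\end{enumerate}
\end{theorem}

If $J(\tau)=0$, the trivial test attains \eqref{eq:env}. Hence \eqref{eq:env} is the power envelope for all factorial effects and all $\gamma$ that are Lipschitz functions of $F$. For uncensored proportional hazards, $J(\tau)=x_*$ and $J(\infty)=1$. The best possible Pitman efficiency relative to the Neyman--Pearson test is then exactly
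\[
\lim_{n\to\infty}(d/k)^{1/r}.
\]
The loss is not confined to effects that average over other factors. For the highest interaction of $q\to\infty$ three-level factors, the efficiency is $\lim(2/3)^{q/r}$.

\section{Small cells}\label{sec:small}

When the hypothesis compares a few averages, there is a simple finite-sample bound that holds for effects of any size.

\begin{proposition}\label{pr:fin}
Suppose that the cells form $b$ classes of $c$ cells each and that the columns of $\bT$ agree within classes. Let $P$ be any distribution in the model whose survival and censoring hazards coincide with those of $P_0$ on $[0,t]$, where $t>0$. With $\Lambda=c(1-e^{-t})^r$, every test $\varphi$ satisfies
\[
E_P(\varphi)\le\sup_{\mathcal H_0}E(\varphi)+\tfrac12\bigl\{(1+\Lambda^{-1})^b-1\bigr\}^{1/2}.
\]
\end{proposition}

It implies that $nx_n$ remains the order of the effective sample size when $x_n\to0$.

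\begin{theorem}\label{th:rate}
Let $\bT$ be a factorial effect with fixed $d$. Let $k\to\infty$, $1\le r=O(\log k)$ and $a\equiv\gamma\equiv1$. Tests with $\sup_{\mathcal H_0}E(\varphi_n)\to0$ and $E_{P_n}(\varphi_n)\to1$ exist if and only if
\[
n\,(d/k)^{1/r}\,\eta^2\to\infty .
\]
\end{theorem}

The detection boundary is therefore $n^{-1/4}$ for two subjects per cell and $n^{-1/3}$ for three. For one subject per cell the condition is never met.

\section{Illustration}\label{sec:ill}

Consider the main effect of two treatments in $k/2$ centres, with uncensored proportional hazards and the single weight $w\equiv1$. By Theorem~\ref{th:cas}(a), the CASANOVA retains the fraction $H(\lambda)^2/H(2\lambda)$ of the full noncentrality $h^2$, where $H(\lambda)=\int_0^\infty e^{-\lambda u}(1+u)^{-2}\dd u$. Table~\ref{tab} compares this with the fraction $k^{-1/r}$ retained by $R_n$, which has the same degrees of freedom.

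\begin{table}[ht]
\centering
\caption{Limit formulas for the efficiency, evaluated at $\lambda=k/(2r)$. These are asymptotic approximations, not simulated or exact finite-sample values.}\label{tab}
\begin{tabular}{lccccc}
$(k,r)$ & $(20,20)$ & $(100,50)$ & $(200,20)$ & $(100,10)$ & $(1000,10)$\\
\hline\hline
CASANOVA & 0.72 & 0.59 & 0.26 & 0.26 & 0.04\\
Best possible & 0.86 & 0.91 & 0.77 & 0.63 & 0.50
\end{tabular}
\end{table}

Proposition~\ref{pr:fin} needs no approximation. Take two treatments, $1000$ centres and four patients per cell, and let the treatments differ only after the median observation time. Then $\Lambda=62.5$. No test of level $5\%$ has power above $14\%$, whatever happens to the roughly $4000$ patients still at risk.

\section{Outlook}

Two restrictions matter for applications. First, the null distributions behind Theorem~\ref{th:bound} have diverging hazard ratios in a vanishing proportion of the cells. The hypothesis $\mathcal H_0$ permits this, but the bound does not apply if a fixed limit on the hazard ratios is assumed. Second, power was evaluated near a homogeneous distribution in a balanced design. The event $\mathcal C_n$ is tailored to that situation and may suppress rejections when the cells differ strongly. Envelopes at heterogeneous null distributions, and exact constants for bounded $r$, remain open.

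\appendix

\section{Preliminaries}

Throughout, $C$ denotes a constant that does not depend on $n$ and may change from line to line. Let $P_n^g$ be the distribution \eqref{eq:alt} with $\gamma$ replaced by a measurable function $g$, $|g|\le1$.

\begin{lemma}\label{lem:lan}
(a) If $\eta=hn^{-1/2}$ and $\max_j|v_j|\le B$, then under $P_0$
\[
\log\frac{\mathrm dP_n^g}{\mathrm dP_0}=hn^{-1/2}\sum_jv_j\int g\dd M_j-\frac{h^2}2\int g^2\dd\nu+o_P(1).
\]
For finitely many fixed $g$, the sums $n^{-1/2}\sum_jv_j\int g\dd M_j$ are jointly asymptotically centred normal with covariances $\int gg'\dd\nu$.

(b) If $g_n$ and $g_n'$ differ only on $[0,t_n]$, where $t_n\le\infty$, and $n\eta^2\min(t_n,1)$ is bounded, then $P_n^{g_n}$ and $P_n^{g_n'}$ are mutually contiguous.
\end{lemma}

\begin{proof}
The log-likelihood ratio is $\sum_j\{\int\log(1+\eta v_jg)\dd N_j-\eta v_j\int gaY_j\dd t\}$, a sum over independent subjects. Taylor expansion, Chebyshev's inequality and Lyapunov's theorem give (a). In (b), a subject in cell $j$ contributes at most $C\eta^2v_j^2E\{\min(X,t_n)\}$ to either Kullback--Leibler divergence. Both divergences are therefore bounded, which implies contiguity.
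\end{proof}

\begin{lemma}\label{lem:mart}
Let $\bZ_n$ be the sum of a finite martingale difference sequence of fixed dimension, whose terms have norm at most $c_n\to0$. On an enlarged space there are $\bZ_n^*$, converging in distribution to $N(\bm0,\bI)$, such that $(\bZ_n-\bZ_n^*)I\{\|[\bZ_n]-\bI\|\le c_n\}\to\bm0$ in probability.
\end{lemma}

\begin{proof}
Stop when the norm of the accumulated outer products first exceeds $1+c_n$, and call the stopped sum $\bZ_n'$. Then $\bm D=(1+c_n+c_n^2)\bI-[\bZ_n']$ is positive semidefinite. Append $n$ terms $n^{-1/2}\bm D^{1/2}\bm\xi_i$, where the $\bm\xi_i$ consist of independent random signs. The new sum $\bZ_n^*$ has uniformly vanishing terms and $[\bZ_n^*]\to\bI$ in probability. It is asymptotically standard normal by the central limit theorem of \citet{McL} and the Cram\'er--Wold device. On the event in the lemma, no stopping occurs and $\|\bm D\|\le2c_n+c_n^2$, so the appended part is negligible.
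\end{proof}

\section{Proof of Theorem \ref{th:cas}}

The statistic $S_n$ is the squared length of the projection of $(1,\ldots,1)$ onto the span of the coordinate sequences of the jumps of $\bZ_n$. It is thus unchanged if an injective linear map is applied to all jumps. Choose $\bV\in\R^{k\times d}$ with $\bV\bV\tp=k\bT$ and replace $\bT\bm e_j$ by $\bV_j$. Note that $\|\bV_j\|^2=d$. Put $\sigma=1$ in (a). In (b), put $\sigma=k/(2r)$ and use the weights $w_i(x)=(\sigma x)^{i-1}$.

Multiply $\bZ_n$ by $(\sigma/n)^{1/2}$ and substitute $t=s/\sigma$. With $\bw$ evaluated at $\widehat F(t-)$, the compensator and the predictable variation under $P_n$ are
\begin{gather}
(n/\sigma)^{1/2}\eta\int_0^\infty\bw\,W\frac Yn\,\gamma a\dd s\ \otimes\ \bV\tp\bv/k,\label{eq:comp}\\
\int_0^\infty\bw\bw\tp\otimes\Bigl\{\frac1k\sum_j\bV_j\bV_j\tp\frac{W\bar Y}{Y_j}(1+\eta v_j\gamma)\Bigr\}W\frac Yn\,a\dd s.\label{eq:var}
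\end{gather}
The vector $\bV\tp\bv/k$ has length one, and by passing to subsequences we may assume that it converges. The factor $(n/\sigma)^{1/2}\eta$ tends to $h$ in (a) and to $2^{1/2}h$ in (b).

\emph{Pointwise limits.} Fix $s$. The data up to time $t$ have the same distribution under $P_n$ as under the alternative with $\gamma$ truncated at $t$. By Lemma~\ref{lem:lan}(b), we may therefore work under $P_0$. Put $x=1-e^{-t}$ and $\xi_j=Y_j(t)e^t/r-1$. The $\xi_j$ are independent and centred, with
\[
E(\xi_j^2)=(e^t-1)/r,\qquad E(\xi_j^4)\le C(x^2r^{-2}+xr^{-3}).
\]
Since $kx/r$ is bounded, $\sum_jE(\xi_j^4)\to0$. Hence $\max_j|\xi_j|$ and $\sum_j\xi_j^2-k(e^t-1)/r$ tend to zero in probability, as does $k\bar\xi^2$. It follows that
\[
\log W(t)=\sum_j\log(1+\xi_j)-k\log(1+\bar\xi)=-\frac k{2r}(e^t-1)+o_P(1).
\]
In (a), $W\to\exp\{-\lambda(e^s-1)\}$, $Y/n\to e^{-s}$ and $\widehat F\to F(s)$. In (b), $W\to e^{-s}$, $Y/n\to1$ and $\sigma\widehat F\to s$. In both cases the braces in \eqref{eq:var} equal $W\bI_d+o_P(1)$.

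\emph{Domination.} The inequality between geometric and arithmetic means gives $W\le1$ and $W\bar Y/Y_j\le\{k/(k-1)\}^{k-1}\le e$. We claim that the $L^2(P_n)$-norm of $(1+\|\bw\|)^3WY/n$ is bounded by an integrable function of $s$ that does not depend on $n$. In (a) this follows from $E(Y/n)\le e^{-s/2}$.

For (b), let $y_j$ be the probability that a subject of cell $j$ is at risk at $t$, and let $\bar y\le e^{-t/2}$ be the mean of the $y_j$. Expanding the product over the choices of one subject per cell gives
\[
E(W)=(kr)^k\prod_jy_j\;E\{(k+Y')^{-k}\},
\]
where $Y'$ is the number at risk among the other $n-k$ subjects. The expectation of a convex function of a sum of independent indicators does not decrease when their probabilities are replaced by their mean \citep{Hoe}. Also, $\prod_jy_j\le\bar y^k$. We may thus bound $E(W)$ by its value for $y_j\equiv\bar y$. In that case the risk set is uniformly distributed given its size. For $Y\ge k$,
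\[
E(W\mid Y)=\prod_{i=0}^{k-1}\frac{1-i/Y}{1-i/n}\le\exp\Bigl\{-\binom k2\frac{n-Y}{n^2}\Bigr\},
\]
and $W=0$ for $Y<k$. The binomial moment generating function now gives $E(W)\le\exp\{-\sigma(1-\bar y)/4\}$. Consequently $E(WY/n)$ is at most $e^{-s/12}$ for $t\le1$ and at most $e^{-\sigma/24-t/4}$ for $t>1$. Both bounds are at most $C\exp(-s^{1/2}/5)$. Moreover, $\sigma\widehat F(t-)=\sigma(1-Y/n)$ has $L^p$-norm at most $C_p(1+s)$ for every $p$. H\"older's inequality proves the claim.

\emph{Conclusion.} The claim allows us to pass to the limit in \eqref{eq:comp} and \eqref{eq:var}. It also shows that the expected sum of the cubed jump norms is $O\{(\sigma/n)^{1/2}\}=o(1)$. Rebolledo's theorem \citep[Theorem II.5.1]{ABGK} yields asymptotic normality of the martingale part, and the optional variation has the same limit as \eqref{eq:var}. This limit is the Kronecker product of a nonsingular Gram matrix and $\bI_d$, and (a) follows.

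In (b), the noncentrality is $2h^2$ times the sum of the squared integrals of an orthonormal basis of $\mathrm{span}\{s^ie^{-s}:0\le i<m\}$ in $L^2(0,\infty)$. With the Laguerre polynomials $L_i$, such a basis is $2^{1/2}L_i(2s)e^{-s}$. Its members have integrals $(-1)^i2^{1/2}$, which gives $4mh^2$. \qed

\section{Proof of Theorem \ref{th:bound}}

If $\tau=\infty$, apply Lemma~\ref{lem:lan}(a) and the Neyman--Pearson lemma to $P_0$ and $P_n$. Otherwise fix $\tau<t_0<t_1<\infty$, and put $\gamma_1=\gamma I_{(t_0,t_1]}$ and $Q_n=P_n^{\gamma_1}$.

\begin{lemma}\label{lem:mix}
There are finite mixtures of members of $\mathcal H_0$ whose total variation distance from $Q_n$ tends to zero. If $a\equiv1$, these members are uncensored.
\end{lemma}

Given the lemma, $\limsup E_{Q_n}(\varphi_n)\le\alpha$. By Lemma~\ref{lem:lan}(a) and Le Cam's third lemma, $\log(\mathrm dP_n/\mathrm dQ_n)$ is asymptotically $N(-\varsigma^2/2,\varsigma^2)$ under $Q_n$, where $\varsigma^2=h^2\{J(t_0)+J(\infty)-J(t_1)\}$. The Neyman--Pearson lemma bounds the limiting power by $\Phi(\varsigma-z_\alpha)$. Letting $t_0\downarrow\tau$ and $t_1\uparrow\infty$ proves the theorem.

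\subsection{Proof of Lemma \ref{lem:mix}}

We mark a few cells at random and give them a large additional hazard. Its shape makes them resemble cells that have become empty by chance. The correction needed to restore $\mathcal H_0$ then produces, on average, the alternative in the other cells.

\emph{Step 1: constants.} Put $x_0=1-e^{-t_0}$ and fix $\bar x\in(x_*,x_0)$. Since $x_*<1$, we have $\ell\to0$ and $r\le C\log(1/\ell)$. Moreover, there is $\kappa\in(0,1/4)$ with $\bar x^r\ge\ell^{1-4\kappa}$ for large $n$. Define
\[
z=\ell^{\kappa-1/2},\qquad p=B\eta/z,\qquad s=\ell^{1-3\kappa/2}.
\]
Note that $k\ell\ge\tr\bT\ge1$, so $k\to\infty$. Substitution gives
\begin{equation}\label{eq:const}
\begin{gathered}
rkp^2z^2=h^2B^2,\qquad rz^2s=r\ell^{\kappa/2}\to0,\qquad kp^2\bar x^{-r}\le C\ell^{2\kappa}\to0,\\
rp\to0,\qquad s/\ell\to\infty,\qquad p/s\le C(k\ell)^{-1/2}\ell^{\kappa/2}\le Ck^{-\kappa/2}.
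\end{gathered}
\end{equation}

\emph{Step 2: the null distributions.} Let
\[
\zeta_j(t)=\begin{cases}
\min\{z,(e^{t_0-t}-1)^{-1}\},&t\le t_0,\\
z\{1-v_j\gamma(t)/B\},&t_0<t\le t_1,\\
0,&t>t_1.
\end{cases}
\]
Then $0\le\zeta_j\le2z$ and $-p\bT\bm\zeta=\eta\gamma_1\bv$. For each $t$, the vector $\bm\zeta(t)$ is a linear combination of $\bm1$ and $\bv/B$ with coefficients bounded by $z$.

Let the marks $\omega_1,\ldots,\omega_k$ be independent Bernoulli variables with mean $p$. Let $\bT^\circ$ be $\bT$ with its diagonal set to zero, and put
\begin{gather*}
\widetilde\zeta_j=(1-\bT_{jj})\zeta_j,\qquad u_j=-\sum_i\bT^\circ_{ji}(\omega_i-p)\zeta_i,\\
\rho_j=1-p\sum_i\bT^\circ_{ji}\zeta_i=1+\eta v_j\gamma_1+p\bT_{jj}\zeta_j .
\end{gather*}
Assign to cell $j$ the hazard rate and the censoring hazard rate
\begin{equation}\label{eq:null}
a(\rho_j+u_j+\omega_j\widetilde\zeta_j),\qquad(1-a)(1+\omega_j\widetilde\zeta_j).
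\end{equation}
Write $|u_j|=\sup_t|u_j(t)|$, and call $\omega$ \emph{regular} if $\max_j|u_j|\le2zs$. Since $zs\to0$, the rates \eqref{eq:null} are nonnegative for regular $\omega$ and large $n$. The vector of hazard rates equals $a\{\bm1+(\bI-\bT)(\omega_i\zeta_i)_i\}$, so $\mathcal H_0$ holds.

Next, $|\rho_j-1-\eta v_j\gamma_1|\le2B\eta\ell$. Hence the distribution $Q_n'$ with rates $a\rho_j$ and $1-a$ has Kullback--Leibler divergence $O(n\eta^2\ell^2)=o(1)$ from $Q_n$. It suffices to approximate $Q_n'$.

\emph{Step 3: a larger experiment.} For each subject of cell $j$, observe an event process and a censoring process on $[0,t_1]$. Up to the first jump $X$ of either process, their intensities are \eqref{eq:null}. Afterwards they are $a(\rho_j+u_j)$ and $1-a$. Let $Q^*$ be the distribution under which all these processes are independent Poisson processes with intensities $a\rho_j$ and $1-a$.

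The original observation is the time and type of the first jump. If there is no jump, it is generated from the reference hazards after $t_1$. This rule maps the enlarged distributions to \eqref{eq:null} and $Q^*$ to $Q_n'$. It therefore suffices to bound the distance in the larger experiment.

Let $f_j$ and $f_j'$ be the densities of one subject of cell $j$ relative to $Q^*$, for two regular vectors $\omega$ and $\omega'$. Primes refer to $\omega'$. Introduce the nonrandom quantities
\[
g_j=a\rho_j+1-a+\widetilde\zeta_j,\qquad\Gamma_j(t)=\int_0^tg_j,\qquad\mu_j(u)=\int_0^{t_1}u\,\widetilde\zeta_j\frac a{\rho_j}e^{-\Gamma_j}\dd t,
\]
and put $\langle u,u'\rangle_j=\int_0^{t_1}uu'a/\rho_j\dd t$. For large $n$ we have $\rho_j\ge1/2$ and $g_j\ge\widetilde\zeta_j+1/2$, so $|\mu_j(u)|\le2|u|$. We claim that, for large $n$,
\begin{equation}\label{eq:one}
\begin{split}
\log E_{Q^*}(f_jf_j')\le{}&\langle u_j,u_j'\rangle_j+\omega_j\mu_j(u_j')+\omega_j'\mu_j(u_j)\\
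&+C_0(\omega_j+\omega_j')(|u_j|^2+|u_j'|^2)+\omega_j\omega_j'\log(1/\bar x)
\end{split}
\end{equation}
with a constant $C_0$.

We use the following consequence of the likelihood formula for counting processes. Relative to an intensity $\lambda_0$, the product of the densities for $\lambda$ and $\lambda'$ equals the density for $\lambda\lambda'/\lambda_0$ times $\exp\{\int(\lambda-\lambda_0)(\lambda'-\lambda_0)/\lambda_0\dd t\}$. For two processes the exponents add. If $\omega_j=\omega_j'=0$, this gives equality in \eqref{eq:one}.

Let $\omega_j=1$ and $\omega_j'=0$; the reverse case is symmetric. The same identity gives
\[
E_{Q^*}(f_jf_j')=e^{\langle u_j,u_j'\rangle_j}E''\{e^{D(X\wedge t_1)}\},\qquad D(t)=\int_0^t\widetilde\zeta_ju_j'a/\rho_j ,
\]
where under $E''$ the first jump has the hazard rate
\[
a(\rho_j+u_j+\widetilde\zeta_j)(1+u_j'/\rho_j)+(1-a)(1+\widetilde\zeta_j)=g_j\{1+O(\iota)\},\qquad\iota=|u_j|+|u_j'|.
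\]
Since $|D|\le2\iota\Gamma_j$,
\begin{align*}
E''\{e^{D(X\wedge t_1)}\}-1&=\int_0^{t_1}u_j'\widetilde\zeta_j\frac a{\rho_j}\,e^{D(t)}P''(X\ge t)\dd t\\
&=\int_0^{t_1}u_j'\widetilde\zeta_j\frac a{\rho_j}\,e^{-\Gamma_j\{1+O(\iota)\}}\dd t=\mu_j(u_j')+O(\iota^2).
\end{align*}
The last step uses $\int g_j\Gamma_je^{-\Gamma_j/2}\dd t\le4$. Now \eqref{eq:one} follows from $\log(1+x)\le x$.

Finally, let $\omega_j=\omega_j'=1$. The right-hand side of \eqref{eq:one} is then $\log(1/\bar x)+o(1)$, and $\bar x<x_0$. By the Cauchy--Schwarz inequality it suffices to show $E_{Q^*}(f_j^2)\le1/x_0+o(1)$, uniformly in $j$ and in regular $\omega$. The factor of $f_j$ belonging to the time after $X$ has conditional second moment at most $\exp\langle u_j,u_j\rangle_j=1+o(1)$. For a first jump of either type at $t\le t_1$, the other factor is
\[
\bar f_j=\{1+o(1)\}\{1+\widetilde\zeta_j(t)\}\exp\Bigl(-\int_0^t\widetilde\zeta_j\Bigr).
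\]
Without a jump it is $\{1+o(1)\}\exp(-\int_0^{t_1}\widetilde\zeta_j)$.

Let $t_z<t_0$ be the first time at which $\zeta_j=z$. On $[0,t_z]$, $1+\zeta_j$ is the hazard rate of a standard exponential variable conditioned to be at most $t_0$. Thus $(1+\zeta_j)\exp(-\int_0^\cdot\zeta_j)=1/x_0$ there. In particular, $\int_0^{t_z}\zeta_j=\log\{x_0(1+z)\}=o(1/\ell)$, so replacing $\widetilde\zeta_j$ by $\zeta_j$ on this interval costs a factor $1+o(1)$. It follows that $\bar f_j=1/x_0+o(1)$ on $\{X\le t_z\}$. On the complement, $\bar f_j\le3/x_0$, and the complement has probability $O(1/z)$ under the marked distribution. The second moment of $\bar f_j$ under $Q^*$ is its mean under the marked distribution, hence $1/x_0+o(1)$. This proves \eqref{eq:one}.

\emph{Step 4: summing over the cells.} Multiply \eqref{eq:one} by $r$ and sum over $j$. The right-hand side becomes $\Psi(\omega,\omega')+\Psi(\omega',\omega)$, where
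\begin{align*}
\Psi(\omega,\omega')&=D_0+\sum_j(\omega_j'-p)\beta_j+\sum_j\omega_j'\bigl\{C_0r|u_j|^2+\tfrac r2\,\omega_j\log(1/\bar x)\bigr\},\\
D_0&=rp\sum_j\mu_j(u_j)+C_0r\sum_j\omega_j|u_j|^2,\qquad\beta_j=rz^2\sum_i(\omega_i-p)m_{ij},\\
z^2m_{ij}&=\frac12\int_0^{t_1}\zeta_i\zeta_j\sum_q\bT^\circ_{qi}\bT^\circ_{qj}\frac a{\rho_q}\dd t-\bT^\circ_{ij}\,\mu_i(\zeta_j).
\end{align*}
Indeed, $\sum_j(\omega_j'-p)\beta_j=r\sum_q\{\frac12\langle u_q,u_q'\rangle_q+(\omega_q-p)\mu_q(u_q')\}$. Both $D_0$ and $\beta_j$ depend on $\omega$ only.

As $\bT$ is a projection, $|\bT^\circ_{ij}|\le\ell$, $\sum_i(\bT^\circ_{ij})^2\le\ell$ and $\|\bT^\circ\|\le1$. Therefore $|m_{ij}|\le C\ell$ and $\sum_im_{ij}^2\le C\ell$. Furthermore,
\[
|u_j|\le z\Bigl|\sum_i\bT^\circ_{ji}(\omega_i-p)\Bigr|+z\Bigl|\sum_i\bT^\circ_{ji}(v_i/B)(\omega_i-p)\Bigr| .
\]
All $u_j$ and $\beta_j$ are thus controlled by $3k$ sums $\sum_ic_i(\omega_i-p)$ with $|c_i|\le C\ell$ and $\sum_ic_i^2\le C\ell$. By Bennett's inequality \citep[Theorem 2.9]{BLM}, each of them exceeds $s$ in absolute value with probability at most
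\[
2(ep/s)^{s/(C\ell)}=o(1/k),
\]
where we used \eqref{eq:const}. If none exceeds $s$, then $\omega$ is regular, $|\beta_j|\le rz^2s\to0$ and $r|u_j|^2\le4rz^2s^2\to0$.

The same representation gives $E(|u_j|^2)\le Cz^2p\ell$ and $E(\beta_j^2)\le Cr^2z^4p\ell$. By \eqref{eq:const}, the variable
\[
D_1=p\sum_j\bigl(\beta_j^2+r|u_j|^2+\omega_j\bar x^{-r}\bigr)
\]
has mean at most $C(rz^2\ell+\ell+kp^2\bar x^{-r})\to0$.

Since $u_j$ is independent of $\omega_j$, the second term of $D_0$ has mean at most $Crkp^2z^2\ell=O(\ell)$. The first term equals $-rp\sum_i(\omega_i-p)\sum_j\bT^\circ_{ji}\mu_j(\zeta_i)$. Here $\mu_j(\zeta_i)=z(c_j+\tilde c_jv_i/B)$ with $|c_j|,|\tilde c_j|\le2$. Because $\|\bT^\circ\|\le1$, this centred term has variance at most $Cr^2p^3z^2k=O(rp)\to0$.

Hence there are sets $\mathcal G_n$ of regular vectors, with probability tending to one, on which $D_0$, $D_1$, $\max_j|\beta_j|$ and $\max_jr|u_j|^2$ tend to zero uniformly.

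\emph{Step 5: the second moment.} Fix $\omega\in\mathcal G_n$ and put $y_j=2\beta_j+2C_0r|u_j|^2+r\omega_j\log(1/\bar x)$. Averaging over unrestricted independent marks $\omega'$ gives
\begin{align*}
E_{\omega'}\{e^{2\Psi(\omega,\omega')}\}&=e^{2D_0}\prod_je^{-2p\beta_j}\{1+p(e^{y_j}-1)\}\\
&\le\exp\Bigl\{2D_0+p\sum_j(e^{y_j}-1-2\beta_j)\Bigr\}\le e^{2D_0+CD_1}=1+o(1).
\end{align*}
Mix the enlarged distributions over $\omega$ conditioned on $\mathcal G_n$, and let $L_n$ be the density of the mixture relative to $Q^*$. By \eqref{eq:one} and the Cauchy--Schwarz inequality,
\[
E_{Q^*}(L_n^2)\le P(\mathcal G_n)^{-2}\,E\bigl[I\{\omega\in\mathcal G_n\}e^{2\Psi(\omega,\omega')}\bigr]\le1+o(1).
\]
Thus $E_{Q^*}|L_n-1|\to0$. \qed

\section{Proof of Theorem \ref{th:att}}

\subsection{The residuals}

\begin{lemma}\label{lem:res}
Under the conditions of Theorem~\ref{th:att}, $\Omega_n\to0$.
\end{lemma}

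\begin{proof}
It suffices to treat one column $\bv$ of $\bV$, with residuals $K_j$. Put $y=e^{-t}$ and $D(t)=\sum_jY_jK_j^2$. By orthogonality in \eqref{eq:ls},
\[
\sum_jY_j(K_j-v_j)^2=\sum_jY_jv_j^2-D(t),\qquad E\Bigl(\sum_jY_jv_j^2\Bigr)=ny .
\]
By dominated convergence, it is enough to show that $E\{D(t)\}/n$ tends to $y$ for $t<\tau$ and to zero for $t>\tau$.

The set $\mathcal E$ of empty cells at time $t$ contains each cell independently with probability $\pi=(1-y)^r$. The ratio $\pi/\ell=\{(1-y)/x_n\}^r$ tends to zero for $t<\tau$ and to infinity for $t>\tau$. Let $\bP$ be the orthogonal projection onto the vectors in the range of $\bT$ that vanish on $\mathcal E$.

The symmetric matrix $E(\bP)$ commutes with all permutations of the levels of each factor. These act irreducibly on the range of $\bT$, which is an outer tensor product of standard and trivial representations of symmetric groups. Hence $E(\bP)$ is a multiple of $\bT$, and
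\begin{equation}\label{eq:schur}
E\|\bP\bv\|^2/k=E(\tr\bP)/d .
\end{equation}
We claim that
\begin{equation}\label{eq:rank}
1-\pi/\ell\le E(\tr\bP)/d\le e^{-\pi/\ell}.
\end{equation}
Each empty cell lowers the rank by at most one, and $E|\mathcal E|=d\pi/\ell$. This gives the first inequality. For the second, condition on $|\mathcal E|$ and remove the cells one at a time in random order. Suppose that the current projection has rank $q$. Its diagonal entries are at most $\ell$ and sum to $q$, so at least $qk/d$ remaining cells have a positive entry. Removing any of them lowers the rank. Each step therefore multiplies the expected rank by at most $1-1/d$. Finally, $E\{(1-1/d)^{|\mathcal E|}\}=(1-\pi/d)^k\le e^{-\pi/\ell}$.

Let $t>\tau$ and $\bm g=\bP\bv$. The vector $\bv-\bm g$ is the sum of an element of $\ker\bT$ and a vector supported on $\mathcal E$. Using the former in \eqref{eq:ls} gives $D(t)\le r\|\bm g\|^2$. By \eqref{eq:schur} and \eqref{eq:rank}, $E\{D(t)\}/n\to0$.

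Let $t<\tau$. Since $\bm g$ vanishes on $\mathcal E$ and is orthogonal to $\ker\bT$, we have $\sum_jg_jK_j=\|\bm g\|^2$. Completing the square in each nonempty cell yields
\[
D(t)\ge2ry\|\bm g\|^2-(ry)^2\sum_{j\notin\mathcal E}g_j^2/Y_j .
\]
Given $\mathcal E$, the vector $\bm g$ is fixed and each remaining $Y_j$ is a binomial variable conditioned to be positive. As $r\to\infty$, exponential concentration gives $E(ry/Y_j\mid Y_j>0)\to1$. Hence $E\{D(t)\}\ge\{1-o(1)\}ryE\|\bm g\|^2=\{1-o(1)\}ny$.
\end{proof}

In particular, $\varepsilon_n\to0$. At a time where the truncation in $\bK_j^\circ$ is active, the sum in the definition of $\Omega_n$ is at least $\varepsilon_n^2n/4$ for large $n$. The corresponding sum with $\bK_j^\circ$ is then at most $Cn$. Consequently,
\begin{equation}\label{eq:trunc}
n^{-1}E_{P_0}\int_0^\infty\sum_jY_j\bigl\|\bK_j^\circ-\bV_jI\{t\le\tau_n\}\bigr\|^2\dd t\le C\Omega_n/\varepsilon_n^2\le C\varepsilon_n^3 .
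\end{equation}
The normal equations of \eqref{eq:ls} give $\sum_jY_j\bK_j^\circ\rho_j=\bm0$ for all $\bm\rho\in\ker\bT$. Under every member of $\mathcal H_0$ we may thus replace $N_j$ by $M_j$ in $\bU_n$. The integrands are predictable and, for fixed $n$, bounded. By optional stopping, the increments of $\bU_n$ at $X_{(1)},\ldots,X_{(n)}$ are martingale differences. Their norms are at most $C\varepsilon_n$.

\subsection{The level}

Take any sequence of null distributions. Changing one observation shifts the rank of every other observation by at most one. At such an observation with $q$ subjects at risk, the product formula for $\widehat F$ shows that its left limit changes by at most $C/q+C\sum_{i\ge q}i^{-2}\le C/q$. Since $\bw$ is Lipschitz, $\widetilde{\bS}_n$ changes by at most $C(\log n)/n$. Put $\bS_n=E(\widetilde{\bS}_n)$. The Efron--Stein inequality \citep[Theorem 3.1]{BLM} gives
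\[
\|\widetilde{\bS}_n-\bS_n\|=O_P(n^{-1/2}\log n)=o_P(\varepsilon_n).
\]
Along indices with $\lambda_{\min}(\bS_n)<\varepsilon_n^{1/2}/2$, the probability of $\mathcal C_n$ therefore tends to zero.

Along the other indices, put $\bZ=\bS_n^{-1/2}\bU_n$. Its martingale differences are bounded by $C\varepsilon_n^{3/4}$. On $\mathcal C_n$, apart from an event of vanishing probability, $\|[\bZ]-\bI\|\le C\varepsilon_n^{1/2}$ and $R_n=\bZ\tp[\bZ]^{-1}\bZ$. Lemma~\ref{lem:mart} shows that $R_n=\|\bZ^*\|^2+o_P(1)$ on this event, where $\bZ^*$ is asymptotically standard normal. Likewise, $U_n/[U_n]^{1/2}=Z^*+o_P(1)$ in the scalar case. The rejection probabilities thus have upper limit at most $\alpha$. As the sequence was arbitrary, (a) follows.

\subsection{The power}

Under $P_0$, the martingale isometry, \eqref{eq:trunc} and the consistency of $\widehat F$ give
\begin{equation}\label{eq:lin}
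\bU_n=n^{-1/2}\sum_j\int_0^\tau\bw(F)\otimes\bV_j\dd M_j+o_P(1).
\end{equation}
We pass from $[\bU_n]$ to $\widetilde{\bS}_n$ in three steps. Replacing $\bK_j^\circ$ by $\bV_jI\{t\le\tau_n\}$ costs $O_P(\varepsilon_n^{3/2})$, by \eqref{eq:trunc} and the Cauchy--Schwarz inequality. Replacing $\bV_j\bV_j\tp$ by its average $\bI_f$ costs $O_P(n^{-1/2})$. Indeed, the martingale part has this order, and the entries of $\sum_j(\bV_j\bV_j\tp-\bI_f)Y_j(t)$ are centred with variance at most $Cne^{-t}$. Replacing the observations up to $\tau_n$ by the first $\lfloor nx_n\rfloor$ observations also costs $O_P(n^{-1/2})$.

Hence $\|[\bU_n]-\widetilde{\bS}_n\|=o_P(\varepsilon_n)$, and both matrices converge to $\bS\otimes\bI_f$ in probability. It follows that $P_0(\mathcal C_n)\to1$. By contiguity, these statements also hold under $P_n$.

The sum in \eqref{eq:lin} and the sum in Lemma~\ref{lem:lan}(a) are jointly asymptotically normal along subsequences on which the unit vector $\bV\tp\bv/k$ converges, say to $\bm e$. By Le Cam's third lemma, $\bU_n$ is asymptotically normal under $P_n$ with mean $h\int_0^\tau\bw(F)\gamma\dd\nu\otimes\bm e$ and covariance matrix $\bS\otimes\bI_f$. This gives (b) and (c). \qed

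\section{Proofs of Section \ref{sec:small}}

\subsection{Proof of Proposition \ref{pr:fin}}

Mark one cell in each class, independently and uniformly, and leave the other cells as under $P$. Fix $t'<t$. At times $s\le t'$, multiply both reference hazard rates of a marked cell by $(1-e^{s-t})^{-1}$. On $(t',t]$, keep the reference rates. After $t$, give the marked cell no censoring and the hazard $\mathrm ds+\sum_j\mathrm dA_j(s)$, where the sum runs over the unmarked cells of all other classes. The total hazard is then the same in every class at all times, so $\mathcal H_0$ holds.

As $t'\uparrow t$, the distribution of a marked subject's observation converges in total variation to the reference distribution conditioned on $X\le t$. The limit of the mixture has the density $L=\prod_{i=1}^b(O_i/\Lambda)$ relative to $P$, where $O_i$ is the number of empty cells of class $i$ at time $t$. Under $P$, the $O_i$ are independent binomial variables with mean $\Lambda$. Therefore $E_P(L^2)\le(1+\Lambda^{-1})^b$. The result follows from $E_P(\varphi L)\le\sup_{\mathcal H_0}E(\varphi)$ and $E_P\{\varphi(1-L)\}\le\frac12E_P|L-1|$. \qed

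\subsection{Proof of Theorem \ref{th:rate}}

A column of $\bT$ depends only on the levels of the centred factors, and the two-level factors among them contribute only a sign. So there are $b\le2d^2$ distinct columns. By symmetry they occur equally often, and Proposition~\ref{pr:fin} applies with $c=k/b$.

\emph{Necessity.} Suppose that $nx_n\eta^2$ is bounded along a subsequence, on which we may assume that $x_n$ converges. If the limit is positive, $P_n$ and $P_0$ are mutually contiguous by Lemma~\ref{lem:lan}(b), and the required tests do not exist.

If $x_n\to0$, define $t$ by $1-e^{-t}=Mx_n$ with a constant $M\ge1$. Then $\Lambda\ge M/b$. Let $Q_n$ be the alternative with $\gamma=I_{(t,\infty)}$. For large $M$, Proposition~\ref{pr:fin} shows that tests of vanishing size have power at most $1/2+o(1)$ under $Q_n$. By Lemma~\ref{lem:lan}(b), $Q_n$ is contiguous to $P_n$. Their power under $P_n$ therefore cannot tend to one.

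\emph{Sufficiency.} Since $\eta\le1/2$, the condition implies $nx_n\to\infty$. Thus $r\ge2$ eventually, and $nx_n/r^2\ge k^{1/2}/r\to\infty$. Put $t=x_n/M_n$, where $M_n\to\infty$ so slowly that $nt\eta^2\to\infty$ and $nt/r^2\to\infty$. Choose $s_n^2$ with $nt=o(s_n^2)$ and $s_n=o(nt\eta)$, and let
\[
U=\sum_j\int_0^tI\{\min_iY_i>0\}\,v_j\frac r{Y_j}\dd N_j .
\]
Reject if $U\ge nt\eta/2$ and $[U]\le s_n^2$.

Under $\mathcal H_0$, $U$ is the terminal value of a martingale with jumps at most $d^{1/2}r$. Stop it when the sum of the squared jumps exceeds $s_n^2$. Chebyshev's inequality then bounds the size by $4(s_n^2+dr^2)/(nt\eta)^2\to0$.

Under $P_n$, some cell is empty by time $t$ with probability at most $k(3t/2)^r=d\{3/(2M_n)\}^r\to0$. Otherwise the compensator of $U$ equals $nt\eta$. A binomial variable $Y_j$ with parameters $r$ and $y$ satisfies $E(I\{Y_j>0\}/Y_j)\le2/(ry)$, so $E([U])\le Cnt$. Hence $U=nt\eta+O_P\{(nt)^{1/2}\}$ and $[U]=O_P(nt)$, and the power tends to one. \qed

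\end{document}
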